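# Gradient Training Without a Chosen Initialization: Polyak–Łojasiewicz Models Match Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) inequality is a standard route to learning guarantees that do not assume access to an empirical risk minimizer. It has been verified mainly near the kernel regime, and it has not been known which learning problems admit it. We answer this question for the square loss, with the inequality required down to the target accuracy. Under a fixed input distribution, a class has a smooth polynomial-size model that is PL at every parameter if and only if it is learnable by correlational statistical queries. Every such class is therefore learned by SGD from every initialization, whereas earlier universality theorems prescribe the initial weights. For exactly identifiable classes we obtain the classical PL inequality. If one model must serve all input distributions, its existence is instead equivalent to that of a large-margin embedding, for every Boolean class containing a complementary pair.

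## 1 Introduction

Many sample complexity bounds for nonconvex models concern an empirical risk minimizer that no algorithm is known to find. Gaur et al. (2026) remove this oracle from the analysis of diffusion models. They assume that the population square loss is smooth and PL, treat the approximation error as a floor, and control the optimization error by a one-step recursion for SGD. The idea is not specific to diffusion, so it is natural to ask how much of learning it can cover.

Two lines of work bear on this question. The usual justification of the PL inequality is that wide networks stay close to their tangent kernel (Liu et al., 2022). This suggests that the assumption may reach little beyond kernel methods. On the other hand, gradient descent on a suitable network can emulate any statistical query algorithm (Abbe and Sandon, 2020; Abbe et al., 2021). These emulations use the weights as memory that must start in a prescribed state, and they give no guarantee on the rest of the landscape. The following question lies between the two and, to our knowledge, has not been answered.

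> *Which learning problems have a smooth model of polynomial size whose square loss satisfies a PL inequality for every target and at every parameter?*

| Reference | Problems covered | Starting point | Landscape guarantee |
|---|---|---|---|
| Liu et al. (2022) | Kernel regime | Random | PL on a ball |
| Abbe and Sandon (2020); Abbe et al. (2021) | All query-learnable classes | Prescribed | None |
| Feldman (2012) | All query-learnable classes, fixed distribution | Arbitrary | Discrete local search |
| **This work** | All query-learnable classes, fixed distribution | Arbitrary | PL at every parameter |

*Table 1: Guarantees for learning by local improvement.*

The main obstacle is that a model with finitely many parameters can start with all of them in use. Each may hold something mildly helpful, so that freeing any of them raises the loss. Moreover, the PL inequality excludes saddle points as well as local minima. We arrange the parameters in a ring of blocks and add one trainable scalar, a clock. Advancing the clock retires the oldest block and brings in a new one whose features are computed from the current predictor. This gives a descent direction wherever the loss is large.

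Our contributions are as follows.

- **A characterization under a fixed distribution.** Polynomial-size PL models exist exactly for the classes learnable by correlational queries (Theorems 1 and 2). The implication from models to learners is the recursion used by Gaur et al., adapted to adversarial gradient errors. The reverse implication shows that this method covers everything such queries can learn.
- **The classical inequality beyond kernels.** Exactly identifiable classes have unconstrained models that are PL relative to their true minimum (Theorem 3). Some of these classes need exponentially many fixed features.
- **A characterization over all distributions.** A distribution-free PL model yields a large-margin embedding, and conversely (Theorem 4). In particular, decision lists have no such model of polynomial size.

Our models are designed for the class and are not standard architectures. For general classes the inequality holds down to the target accuracy, and we make no claim about the landscape below that level.

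**Related Works:** The PL analysis of gradient methods is developed by Karimi et al. (2016). Relaxed forms for neural networks appear in Frei and Gu (2021). Liang et al. (2018) remove bad local minima by adding a neuron, without a quantitative lower bound on the gradient. It is well known that gradient methods can be run with statistical queries (Feldman et al., 2017).

We borrow three tools. Running a query learner on the current hypothesis to find a direction of improvement is due to Szörényi (2009) and Feldman (2012). Feldman uses it to build a monotone local search whose discrete moves append terms to the hypothesis, which is the closest precursor of Theorem 1. Randomly shifted rounding of query answers is used by Impagliazzo et al. (2022). Our descent direction imitates a step of Frank and Wolfe (1956). The new ingredient is the ring, which places this process in a fixed smooth parameter space with no stationary points of high loss.

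Theorem 4 also has precursors. Feldman (2008, 2011) relates distribution-free evolvability to margins. Malach et al. (2021) show that successful training from an initialization with zero output gives the tangent kernel a weak advantage, and our proof uses a version of their observation. Karchmer and Malach (2025) derive average-case random feature approximations from distribution-free gradient descent. Under the PL hypothesis we obtain a margin for every target at every input.

## 2 Preliminaries and Problem Formulation

Let $D$ be a known distribution on $\mathcal X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and $|\cdot|$ for the Euclidean norm. Let $\mathcal C$ be a class of targets $c:\mathcal X\to[-1,1]$. An example is a pair $(x,y)$ with $x\sim D$, $y\in[-1,1]$ and $\mathbb E[y\mid x]=c(x)$. The *padded* problem appends to $x$ an independent uniform sign that the targets ignore.

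A *$(q,\tau,\epsilon)$-learner* is a deterministic procedure that adaptively chooses $q$ queries $\phi:\mathcal X\to[-1,1]$ and then outputs $\hat h:\mathcal X\to[-1,1]$. For every $c\in\mathcal C$, if each answer is within $\tau$ of $\langle\phi,c\rangle$, then $\|\hat h-c\|\le\epsilon$. We take $\tau\in(0,1]$ and $\epsilon\in[0,1]$, and call the learner *exact* if $\epsilon=0$. It is extended arbitrarily to answer sequences that fit no target. For Boolean targets and known $D$, these queries are equivalent to the statistical queries of Kearns (1998); see Bshouty and Feldman (2002).

**Problem formulation:** A *model* consists of a closed convex set $\Theta\subseteq\mathbb R^P$ containing $0$ and functions $f_\theta:\mathcal X\to\mathbb R$ that are continuously differentiable in $\theta$. It may depend on $\mathcal C$ and $D$, but not on the target. Its loss and slope are
$$L_c(\theta)=\|f_\theta-c\|^2,\qquad S_c(\theta)=\operatorname{dist}\big(0,\nabla L_c(\theta)+N_\Theta(\theta)\big),$$
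where $N_\Theta$ is the normal cone. We have $S_c\le|\nabla L_c|$, with equality when $\Theta=\mathbb R^P$.

A direction $V$ is *feasible* if $\theta+tV\in\Theta$ for small $t>0$. A dot denotes the derivative along $V$. The slope is the maximum of $-\nabla L_c\cdot V$ over vectors $V$ of norm at most one in the tangent cone. In particular,
$$S_c(\theta)\,|V|\ge-\dot L_c\qquad\text{for every feasible }V.\tag{1}$$

**Objective.** We want to know when one model can have a slope that controls its loss throughout $\Theta$, for all targets, with polynomial constants.

## 3 PL Models and Statistical Queries

We begin with the two conditions under study. Throughout, $M\ge1$.

**Assumption 1 (Regularity).** We have $P\le M$. For all $x$ and $\theta\in\Theta$, $|f_0(x)|\le M$ and $|\nabla f_\theta(x)|\le M$. For each $c\in\mathcal C$, $\nabla L_c$ is $M$-Lipschitz on $\Theta$.

**Assumption 2 (PL inequality down to accuracy $\epsilon$).** For all $c\in\mathcal C$ and $\theta\in\Theta$,
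$$S_c(\theta)^2\ge\frac{L_c(\theta)-\epsilon^2}{M}.$$

We call a model satisfying both an *$\epsilon$-PL model of size $M$*. In the unconstrained case, Assumption 2 follows from the classical PL inequality together with approximation error at most $\epsilon^2$, the pair of assumptions made by Gaur et al. It implies that every stationary point has loss at most $\epsilon^2$.

**Theorem 1 (From queries to PL models).** *Suppose $\mathcal C$ has a $(q,\tau,\epsilon)$-learner with $\epsilon>0$.*

1. *There is a $2\epsilon$-PL model of size $\operatorname{poly}(q,1/\tau,1/\epsilon)$. Its domain is a product of a line, cubes and $\ell_1$ balls, on which $L_c\le81/\tau^2$.*
2. *The padded problem has a $3\epsilon$-PL model of size $\operatorname{poly}(q,1/\tau,1/\epsilon)$ with $\Theta=\mathbb R^P$.*

*Both models and their gradients can be evaluated with polynomially many elementary real operations, runs of the learner, and evaluations of the functions it produces.*

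**Theorem 2 (From PL models to learners).** *Suppose $\mathcal C$ has an $\epsilon$-PL model of size $M$, with $\epsilon\in(0,1]$. From any $\theta_0\in\Theta$, projected SGD with step size $1/M$ and batch size $\lceil2048M^3/\epsilon^2\rceil$ satisfies $\mathbb EL_c(\theta_T)\le2\epsilon^2$ for*
$$T=\left\lceil128M^2\log\big(1+2L_c(\theta_0)/\epsilon^2\big)\right\rceil.$$
*Moreover, $\mathcal C$ has a $(q,\tau,\sqrt2\epsilon)$-learner with $q=O(M^3\log(2M/\epsilon))$ and $\tau=\epsilon/(32M^2)$.*

These two theorems give the equivalence, up to polynomials in the complexity and a constant factor in the accuracy. For exact learners, the floor in Assumption 2 can be the true minimum. If distinct targets are more than $2\epsilon$ apart, any $(q,\tau,\epsilon)$-learner becomes exact by rounding its output to the nearest target.

**Theorem 3 (The classical PL inequality).** *Suppose $\mathcal C$ has a $(q,\tau,0)$-learner, and let $\epsilon\in(0,1]$. The padded problem has a model on $\mathbb R^P$ satisfying Assumption 1 with $M=\operatorname{poly}(q,1/\tau)$ such that, for all $c\in\mathcal C$ and $\theta\in\mathbb R^P$,*
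$$\inf L_c=\epsilon^2,\qquad|\nabla L_c(\theta)|^2\ge\frac{L_c(\theta)-\inf L_c}{M}.$$

Theorem 3 bounds the size of the model but not its evaluation time.

An *embedding of size $M$* is a map $\varphi$ from $\mathcal X$ to the unit ball of $\mathbb R^N$, with $N\le M$, such that each $c\in\mathcal C$ has a unit vector $v_c$ with $c(x)\,v_c\cdot\varphi(x)\ge1/M$ for all $x$.

**Theorem 4 (Distribution-free PL models).** *Let $\mathcal X$ be finite, and let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ contain some function and its negation.*

1. *If one model is $\frac14$-PL of size $M$ for every $D$, then $\mathcal C$ has an embedding of size $\operatorname{poly}(M)$.*
2. *If $\mathcal C$ has an embedding of size $M$, then for each $\epsilon\in(0,1]$ one model is $\epsilon$-PL of size $\operatorname{poly}(M,1/\epsilon)$ for every $D$.*

**PL models can be exponentially smaller than linear models.** We use a variant of the examples of Daniely and Malach (2020) and Malach et al. (2021). Let $\mathcal C$ be all parities on $\{\pm1\}^d$. Let $D$ put half its mass uniformly on the cube and half uniformly on the $d$ points with one negative coordinate. Querying the indicators of these points with tolerance $1/(4d)$ identifies the target, so Theorem 3 gives a model of size $\operatorname{poly}(d)$.

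Under the uniform distribution the parities are orthonormal. Their average squared distance from an $N$-dimensional space is therefore at least $1-N2^{-d}$. Hence a fixed feature space with loss at most $1/4$ under $D$ for all targets has dimension at least $2^{d-1}$.

**Dependence on the distribution is necessary.** Decision lists on $d$ bits are learnable by statistical queries (Kearns, 1998), so they have a polynomial-size PL model for each $D$. Every embedding of this class has margin at most $2^{-\Omega(d^{1/3})}$ (Buhrman et al., 2007; see Daniely and Feldman, 2019). By Theorem 4, a model that is $\frac14$-PL for all $D$ has size $2^{\Omega(d^{1/3})}$.

**Proof of Theorem 1.**

Fix an auxiliary accuracy $\zeta\in(0,1]$ and set
$$R=\frac4\tau,\qquad\eta=\frac{\tau}{52R},\qquad k=12+\left\lceil\frac1\eta\log\frac{3R}\zeta\right\rceil.$$
Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals one outside $(-\frac12,\frac12)$.

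We first turn the learner into a smooth map from a predictor to a list of candidate features.

**Lemma 1 (Smooth feature list).** *There are $b,m,n\le\operatorname{poly}(q,1/\tau)$, functions $\phi_w:\mathcal X\to[-1,1]$ indexed by $w\in\{\pm1\}^b$, points $x_1,\dots,x_n$, and a smooth map $U:\mathbb R^n\to[-1,1]^{m\times b}$ with polynomially bounded first and second derivatives, such that the following holds.*

*Let $\psi=\sum_w\alpha_w\phi_w$ with $\sum_w|\alpha_w|\le R$, and write $U[\psi]=U(\psi(x_1),\dots,\psi(x_n))$. Then there is a run of the learner in which:*

- *each query $\phi$ is answered by clipping to $[-1,1]$ a number within $\tau/2$ of $\langle\phi,\psi\rangle$;*
- *each query, and the output, equals $\phi_w$ for some row $w\in\{\pm1\}^b$ of $U[\psi]$.*

**Proof Outline.** We run the learner with several shifted rounding grids and switch a run off smoothly near its rounding boundaries. With polynomially many shifts, some run is fully on for every $\psi$. The full proof is in Appendix B.1.

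We now define the model. For $z\in\mathbb R^b$, let
$$H(z)=\Big(\prod_{i=1}^b\chi(z_i)\Big)\phi_{\operatorname{sign}z}.$$
This is smooth in $z$, and it equals $\phi_w$ whenever $w_iz_i\ge\frac12$ for all $i$. For a matrix $Z$ with rows $Z^1,\dots,Z^m$ and a vector $p\in\mathbb R^m$, put $h(Z,p)=\sum_ip_iH(Z^i)$.

The parameters are a clock $s\in\mathbb R$ and $k$ blocks $(Z_j,p_j)$, indexed modulo $k$. The domain $\Theta$ is given by $Z_j\in[-1,1]^{m\times b}$ and $|p_j|_1\le R$. Block $j$ has *age* $a_j=(s-j)\bmod k\in[0,k)$, and it is *young* if $a_j<2$. Exactly two blocks are young. Define
$$\sigma(a)=\int_{-\infty}^a(1-|t-1|)_+\,dt,$$
$$\omega(a)=\eta e^{-\eta a}\sigma(a)\sigma(k-2-a),\qquad\lambda(a)=\tfrac14+\tfrac34\sigma(a-2)\sigma(k-a).$$
The function $\sigma$ rises from zero to one on $[0,2]$. The weight $\omega$ vanishes on $[k-2,k]$. The function $\lambda$ equals $\frac14$ on $[0,2]$ and one on $[4,k-2]$. Both $\omega$ and $\lambda$ extend $k$-periodically with Lipschitz derivatives. The model is
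$$\begin{aligned}
\psi_j&=\sum_{l=4}^{k-8}\eta e^{-\eta l}\,h(Z_{j-l},p_{j-l}),\\
E_j&=\lambda(a_j)Z_j+(1-\lambda(a_j))\,U[\psi_j],\\
f_\theta&=\sum_j\omega(a_j)\,h(E_j,p_j).
\end{aligned}\tag{2}$$
A young block takes its features from $\psi_j$, a snapshot of the older blocks. Between ages two and four, its own parameters $Z_j$ take over.

On $\Theta$ we have $|f_\theta|\le2R$, so $L_c\le81/\tau^2$. To control the model off $\Theta$, pass every coordinate of $p_j$ through a smooth function that is the identity on $[-R,R]$, is bounded by $2R$, and has first two derivatives of order one. Then (2) composes a constant number of maps with polynomial dimensions, values, derivatives and Lipschitz constants of derivatives. Hence $f$, $\nabla f$ and the Lipschitz constant of $\nabla f$ are bounded by $\operatorname{poly}(q,1/\tau,1/\zeta)$ on all of $\mathbb R^P$. This gives Assumption 1. The evaluation claim follows from (2) and the formulas in Appendices B.1 and B.3.

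**Lemma 2 (A descent direction at every parameter).** *Allow $\epsilon\ge0$. For every $\theta\in\Theta$ and $c\in\mathcal C$, there is a feasible $V$ with $|V|\le\operatorname{poly}(q,1/\tau,1/\zeta)$ along which*
$$\dot f=\eta(\bar h-f_\theta+e),\qquad\|\bar h\|\le R,\quad\|e\|\le\zeta.\tag{3}$$
*With $r=f_\theta-c$, the function $\bar h$ satisfies*
$$2\langle r,\bar h-f_\theta\rangle\le\epsilon^2-\|r\|^2.\tag{4}$$
*If $\|r\|\le\tau/4$, then also $\|\bar h-c\|\le\epsilon$.*

**Proof Outline.** We advance the clock and move the $Z_j$ so that no feature in use changes. Exponential decay of the weights contributes $-\eta f_\theta$, and the young blocks contribute $\eta\bar h$. By Lemma 1, each young block contains either an accurate hypothesis or a query correlated with $r$. The full proof is in Appendix B.2.

Take $\zeta=\epsilon/2$. By (3) and (4),
$$\dot L_c=2\langle r,\dot f\rangle\le\eta\big(\epsilon^2-L_c+\epsilon\sqrt{L_c}\big)\le-\frac\eta2(L_c-3\epsilon^2).$$
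When $L_c\ge4\epsilon^2$, inequality (1) gives
$$S_c^2\ge\frac{\eta^2\epsilon^2}{4|V|^2}(L_c-4\epsilon^2).$$
When $L_c<4\epsilon^2$ this holds trivially. Part 1 follows.

**Lemma 3 (Removing the constraints).** *Let $P\le M$, and let $F_\theta$ and $\nabla F_\theta$ be bounded by $M$ on $\mathbb R^P$. Let $\Omega\ge0$ be independent of the target, with $\Omega(0)\le M$. Suppose $\Omega$ and $J_c=\|F_\theta-c\|^2+\Omega(\theta)$ have $M$-Lipschitz gradients on $\mathbb R^P$. Suppose the squared slope of $J_c$ on $\Theta$ is at least $(J_c-\alpha)/M$, where $\alpha\ge0$.*

*Then for each $\epsilon\in(0,1]$, the padded problem has an unconstrained model satisfying Assumption 1 with size $\operatorname{poly}(M)$, whose loss obeys*
$$L_c\ge\epsilon^2,\qquad|\nabla L_c|^2\ge\frac{L_c-2\alpha-\epsilon^2}{4M}.$$

The proof is in Appendix B.3. Applying the lemma with $F=f$, $\Omega=0$ and $\alpha=4\epsilon^2$ proves part 2. ∎

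Theorems 2, 3 and 4 are proved in Appendices A, C and D.

## 4 Conclusion and Future Work

We determined which regression problems allow the PL inequality to replace an empirical risk minimizer. Under a fixed input distribution, they are the problems learnable by correlational queries. For Boolean classes with a complementary pair and a single model for all distributions, they are the problems with a large-margin embedding.

Two questions remain. We do not know whether Theorem 3 extends to classes that can only be learned approximately. Score matching also lies outside both characterizations, because its input distribution varies with the target.

## A Training Algorithm and Proof of Theorem 2

Given an estimate $G=\nabla L_c(\theta)+e$, the algorithm moves to $\theta^+=\Pi_\Theta(\theta-G/M)$. Put $\Delta=\theta^+-\theta$. The projection satisfies $-G-M\Delta\in N_\Theta(\theta^+)$, and hence $G\cdot\Delta\le-M|\Delta|^2$. Smoothness gives
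$$L_c(\theta^+)\le L_c(\theta)-\frac M4|\Delta|^2+\frac{|e|^2}M,\qquad S_c(\theta^+)\le2M|\Delta|+|e|.$$
By Assumption 2, $L_c(\theta^+)-\epsilon^2\le8M^3|\Delta|^2+2M|e|^2$. Eliminating $|\Delta|$ and writing $\gamma=1/(32M^2)$, we obtain
$$(1+\gamma)\big(L_c(\theta^+)-\epsilon^2\big)\le L_c(\theta)-\epsilon^2+\frac{2|e|^2}M.\tag{5}$$
This holds for every error $e$.

For SGD, $G$ averages $2(f_\theta(x)-y)\nabla f_\theta(x)$ over $B$ fresh examples. Given $\theta$, we have $\mathbb E|e|^2\le4M^2(L_c(\theta)+1)/B$. Let $u_t=(\mathbb EL_c(\theta_t)-\epsilon^2)_+$. With the stated batch size, (5) yields
$$(1+\gamma)u_{t+1}\le(1+\gamma/2)u_t+\gamma\epsilon^2/4.\tag{6}$$
Thus $u_T\le e^{-\gamma T/4}L_c(\theta_0)+\epsilon^2/2\le\epsilon^2$.

For the learner, write $\partial_iL_c=2\langle f_\theta,\partial_if_\theta\rangle-2\langle c,\partial_if_\theta\rangle$. The first term is known from $D$. The second is obtained from the query $\partial_if_\theta/M$. Tolerance $\tau=\epsilon/(32M^2)$ gives $2|e|^2/M\le8M^2\tau^2=\gamma\epsilon^2/4$, so (6) holds without expectations. Start at $0$, where $L_c\le(M+1)^2$, and output $f_{\theta_T}$ clipped to $[-1,1]$. This uses $PT=O(M^3\log(2M/\epsilon))$ queries. ∎

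## B Proofs of Intermediate Lemmas

### B.1 Constructing the Feature List

Let $\nu=\tau/4$. We use only answers obtained by clipping $\nu\mathbb Z$ to $[-1,1]$. Encode sequences of at most $q$ such answers by strings $w\in\{\pm1\}^b$, with $b=O(q\log(2/\tau))$. Let $\phi_w$ be the next query after these answers, or the output if there are $q$ of them. For unused strings let $\phi_w=0$.

Hoeffding's inequality and a union bound over $4^b$ pairs give $n=O(bR^2/\tau^2)$ points such that
$$\Big|\frac1n\sum_i\phi_w(x_i)\phi_{w'}(x_i)-\langle\phi_w,\phi_{w'}\rangle\Big|\le\frac\tau{4R}\quad\text{for all }w,w'.\tag{7}$$

For $v\in\mathbb R^n$ and a shift $\xi\in[0,1)^q$, define a run as follows. On the $t$-th query $\phi^t$, compute
$$y_t=\frac1{n\nu}\sum_i\phi^t(x_i)v_i+\xi_t$$
and answer with $\nu\lfloor y_t\rfloor$, clipped to $[-1,1]$. Put
$$d_t=\operatorname{dist}(y_t,\mathbb Z),\qquad g_\xi(v)=\prod_{t=1}^q\chi(4qd_t).$$
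The shift contributes $q+1$ rows to $U(v)$. They are the codes of the first $t$ answers, for $t=0,\dots,q$, each multiplied by $g_\xi(v)$.

*Smoothness.* If all $d_t>0$, the run is locally constant in $v$. Each entry of a row is then, up to a fixed sign, a product of $q$ smooth factors in $[0,1]$ with polynomially bounded derivatives. Otherwise, take the first $t$ with $d_t=0$. The first $t$ queries are locally constant, so $d_t<1/(16q)$ nearby and all these rows vanish there.

*Choice of shifts.* Fix $v$ and draw $\xi$ uniformly. The query $\phi^t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so $y_t$ is uniform modulo one. With probability at least $\frac12$, all $d_t\ge1/(4q)$. In that event, induction on $t$ shows that every $v'$ with $|v'-v|_\infty\le\nu/(8q)$ gives the same run and has all $d_t\ge1/(8q)$. Thus $g_\xi(v')=1$.

Take a union bound over a $\nu/(8q)$-net of $[-R,R]^n$ in the maximum norm. It shows that some $K=O(n\log(2qR/\tau))$ shifts have the property that every $v\in[-R,R]^n$ has $g_\xi(v)=1$ for at least one of them. Use these shifts, so that $m=K(q+1)$.

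For $\psi$ as in the lemma, $v=(\psi(x_i))_i$ lies in $[-R,R]^n$. A run with $g_\xi(v)=1$ has all its codes among the rows. Before clipping, its answers differ from $\langle\phi^t,\psi\rangle$ by at most $\tau/4$ from rounding and $\tau/4$ from (7). ∎

### B.2 Constructing the Descent Direction

Write $h_j=h(E_j,p_j)$, so $|h_j|\le R$.

*Features of a young block.* Let $j$ be young. For $4\le l\le k-8$, block $j-l$ has $\lambda=1$ and weight $\eta e^{-\eta(a_j+l)}$. These blocks contribute $e^{-\eta a_j}\psi_j$ to $f_\theta$. Each of the other eleven contributes at most $\eta R$ in absolute value. Since $\sum_{l\ge1}\eta e^{-\eta l}\le1$, the function $\psi_j$ meets the hypothesis of Lemma 1, and pointwise
$$|f_\theta-\psi_j|\le13\eta R=\tau/4.\tag{8}$$

Take the run given by Lemma 1 for $\psi_j$. Because $E_j=\frac14Z_j+\frac34U[\psi_j]$, its queries and output all occur among the functions $H(E_j^i)$. There are two cases.

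- Suppose every query has $|\langle\phi,r\rangle|\le\tau/4$. By (8), every answer is within $\tau$ of $\langle\phi,c\rangle$; clipping can only reduce this error. The output therefore satisfies $\|\hat h-c\|\le\epsilon$. Set $\bar h_j=\hat h$. Then
$$2\langle r,\bar h_j-f_\theta\rangle\le2\epsilon\|r\|-2\|r\|^2\le\epsilon^2-\|r\|^2.$$
- Suppose some query has $|\langle\phi,r\rangle|>\tau/4$. Set $\bar h_j=\pm\frac R2\phi$, with the sign chosen so that $\langle r,\bar h_j\rangle\le-\frac12$. Then
$$2\langle r,\bar h_j-f_\theta\rangle\le-1+2\|r\|-2\|r\|^2\le-\|r\|^2.$$

The two numbers $\sigma'(a_j)$ for young $j$ are nonnegative and sum to one. Hence $\bar h=\sum_{j\text{ young}}\sigma'(a_j)\bar h_j$ satisfies (4). If $\|r\|\le\tau/4$, only the first case occurs, and $\|\bar h-c\|\le\epsilon$. Since $e^{2\eta}\le2$, there are vectors $p_j^*$ with $|p_j^*|_1\le R$ and
$$h_j^*:=h(E_j,p_j^*)=e^{\eta a_j}\bar h_j.$$

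*The direction.* Put $\delta=\zeta/(3R)$ and $\rho_j=\min\{\sigma'(a_j)/\sigma(a_j),1/\delta\}$, with $\rho_j=0$ if $a_j=0$. Define $V$ by
$$\dot s=1,\qquad\dot p_j=\rho_j(p_j^*-p_j)\quad(a_j<2),\qquad\dot Z_j=\frac{\lambda'(a_j)}{\lambda(a_j)}\big(U[\psi_j]-Z_j\big)\quad(2<a_j<4),$$
with all other components zero. Every moving block heads toward a point of its convex domain, so $V$ is feasible. Also $|V|\le1+4R/\delta+12\sqrt{mb}$.

*Features in use do not move.* If $a_j\le4$, then $\psi_j$ depends only on blocks with ages in $[4,k-4]$, whose parameters have zero velocity. It does not depend on $s$. Thus $\dot\psi_j=0$ and
$$\dot E_j=\lambda'(a_j)(Z_j-U[\psi_j])+\lambda(a_j)\dot Z_j=0.$$
If $4\le a_j\le k-2$, then $\lambda=1$, $\lambda'=0$ and $\dot Z_j=0$, so again $\dot E_j=0$. The remaining blocks have $\omega=\omega'=0$.

*The derivative.* We have
$$\omega'(a)=-\eta\omega(a)+\eta e^{-\eta a}\big(\sigma'(a)-\sigma'(k-2-a)\big).$$
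Differentiating (2) therefore gives $\dot f=\eta(\bar h-f_\theta+e)$ with
$$e=\sum_{j\text{ young}}e^{-\eta a_j}\big(\sigma'(a_j)-\rho_j\sigma(a_j)\big)(h_j-h_j^*)-\sum_je^{-\eta a_j}\sigma'(k-2-a_j)\,h_j.$$
The inequality $\sigma'^2\le2\sigma$ gives $0\le\sigma'-\rho_j\sigma=(\sigma'-\sigma/\delta)_+\le\delta/2$. The first sum is thus at most $2R\delta$ in absolute value. The second involves only ages at least $k-4$, and its $\sigma'$ factors sum to one, so it is at most $Re^{-\eta(k-4)}\le R\delta$. Hence $\|e\|\le\zeta$. ∎

### B.3 Removing the Constraints

We use the standard fact that a nonnegative function $J$ on $\mathbb R^P$ with $M$-Lipschitz gradient satisfies $|\nabla J|^2\le2MJ$.

Let $\Lambda=8M^3$, $\pi=\Pi_\Theta(\theta)$, $d=|\theta-\pi|$ and $Q=J_c+\Lambda d^2$. Then $\nabla Q=\nabla J_c(\theta)+2\Lambda(\theta-\pi)$. Hence $2\Lambda d\le|\nabla Q|+\sqrt{2MQ}$, which gives
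$$2\Lambda d^2\le\frac{|\nabla Q|^2+2MQ}\Lambda\le\frac{|\nabla Q|^2}8+\frac Q4.\tag{9}$$
Since $\theta-\pi\in N_\Theta(\pi)$, the slope of $J_c$ at $\pi$ is at most $|\nabla Q|+Md$. Therefore
$$J_c(\pi)\le\alpha+2M|\nabla Q|^2+2M^3d^2.$$
Smoothness also gives
$$J_c(\theta)\le J_c(\pi)+d\sqrt{2MJ_c(\pi)}+\tfrac M2d^2\le\tfrac54J_c(\pi)+\tfrac52Md^2.$$
Together these yield $Q\le\frac54\alpha+\frac52M|\nabla Q|^2+2\Lambda d^2$. By (9),
$$Q\le2\alpha+4M|\nabla Q|^2.$$

Let $\beta$ be the padding sign and define
$$\tilde F_\theta(x,\beta)=F_\theta(x)+\beta\sqrt{\epsilon^2+\Omega(\theta)+\Lambda d^2}.$$
Its square loss is exactly $Q+\epsilon^2$, whose gradient is $(M+2\Lambda)$-Lipschitz. The standard fact, applied to $\Omega+\Lambda d^2$, bounds the gradient of the square root by $\sqrt{M+2\Lambda}$. Assumption 1 follows. ∎

## C Proof of Theorem 3

Identify targets that agree almost everywhere. Then $\mathcal C$ is finite, since every target is the output on some sequence of grid answers. For $c'\in\mathcal C$, let $\phi_{c'}^1,\dots,\phi_{c'}^q$ be the queries made when all answers are exact for $c'$. These answers cannot be valid for a different target $c$, so
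$$\max_i|\langle\phi_{c'}^i,c'-c\rangle|>\tau\qquad(c\ne c').\tag{10}$$
In particular, distinct targets are more than $\tau$ apart.

Let $\kappa=\kappa_0\tau^5/\sqrt q$ for a sufficiently small universal $\kappa_0>0$, and let $\delta=\kappa^2$. Let $f=f_\theta$ be the model (2) with $\zeta=\delta/8$. Add parameters $(t,u)\in\mathbb R\times\mathbb R^q$ in the convex set given by $t\ge0$ and $|u|\le2-t$. Define
$$\Gamma_\rho(w)=\sigma\big(3-\|w\|^2/\rho^2\big),\qquad\Phi_{c'}u=q^{-1/2}\sum_iu_i\phi_{c'}^i,\qquad A=t\sum_{c'}\Gamma_\delta(f-c'),$$
$$F=f+\sum_{c'}\Big[t\,\Gamma_\delta(f-c')(c'-f)+\kappa\,\Gamma_{\tau/4}(f-c')\,\Phi_{c'}u\Big],$$
$$J=\|F-c\|^2+(1-A)^2\delta^2+16\kappa^2|u|^2.$$
The parameter $t$ pulls the predictor onto a nearby target. The parameter $u$ provides an escape when that target is wrong.

The gate $\Gamma_\rho(w)$ equals one for $\|w\|\le\rho$ and zero for $\|w\|\ge\sqrt3\rho$. By (10), locally at most one $c'$ contributes. Also $|\Phi_{c'}u|\le|u|$ pointwise. Clip the new coordinates smoothly outside $[-2,2]$ in $F$ and $A$. The regularity hypotheses of Lemma 3 then hold with a polynomial constant.

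Let $S$ be the slope of $J$. We show that $S^2\ge J/\operatorname{poly}(q,1/\tau)$. Lemma 3 with $\alpha=0$ then gives the required inequality with floor $\epsilon^2$, and (5) with $e=0$ shows that this floor is the infimum. Write $r=f-c$.

### C.1 Far From the Target

Suppose $\|r\|>\tau/4$. Since $J=O(R^2)$, an inverse polynomial lower bound on $S$ suffices.

If $A>0$, then $t>0$ and $\|f-c'\|<2\delta$ for some $c'\ne c$. Hence $\|F-c'\|\le4\kappa$. By (10), choose $i$ and a sign with $\langle\pm\phi_{c'}^i,c'-c\rangle<-\tau$. The direction $\dot t=-1$, $\dot u_i=\pm1$ is feasible, and
$$\dot J\le-2\kappa\tau/\sqrt q+O(\kappa^2)\le-\kappa\tau/\sqrt q.$$

If $A=0$, use the direction of Lemma 2 and keep $(t,u)$ fixed. Every term $t\,\Gamma_\delta(f-c')$ vanishes together with its derivative. We have $\|\dot f\|\le4\eta R$, $\|F-f\|\le2\kappa$ and $\|\dot F-\dot f\|=O(\kappa\eta R/\tau)$. By (3) and (4) for an exact learner,
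$$\dot J\le2\langle r,\dot f\rangle+O(\kappa\eta R^2/\tau)\le-\eta\tau^2/32+O(\kappa\eta/\tau^3)\le-\eta\tau^2/64.$$

### C.2 Near the Target

Suppose $\|r\|\le\tau/4$, and write $\Gamma=\Gamma_\delta(r)$. The value and first derivatives of $J$ are given by
$$J=\|(1-A)r+\kappa\Phi_cu\|^2+(1-A)^2\delta^2+16\kappa^2|u|^2,\qquad A=t\Gamma.$$
Put $N=|1-A|\sqrt{\|r\|^2+\delta^2}$. Then $J\le2N^2+18\kappa^2|u|^2$.

First suppose $8\kappa|u|\ge N$. If $u=0$, then $J=0$. Otherwise the feasible direction $\dot u=-u/|u|$ gives
$$S\ge32\kappa^2|u|-2\kappa N\ge16\kappa^2|u|.$$
Since $J\le146\kappa^2|u|^2$, we get $S^2\ge\kappa^2J$.

Now suppose $8\kappa|u|<N$. Then $A\ne1$ and $J\le3N^2$, so it suffices to prove $S\ge N/\operatorname{poly}(q,1/\tau)$. The derivative
$$\partial_AJ=-2\big[(1-A)(\|r\|^2+\delta^2)+\kappa\langle r,\Phi_cu\rangle\big]$$
has the sign of $A-1$ and magnitude at least $\delta N$. There are three cases.

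1. If $A>1$, then $\Gamma>\frac12$. Decreasing $t$ is feasible and gives $S\ge\delta N/2$.

2. If $A<1$ and $\Gamma\ge\frac34$, then $t<\frac43$ and $N\le2\delta$, so $|u|<\kappa/4$. Increasing $t$ is feasible and gives $S\ge3\delta N/4$.

3. If $A<1$ and $\Gamma<\frac34$, then $\|r\|>\delta$ and $N\le\sqrt2(1-A)\|r\|$. Use the direction of Lemma 2, where now $\bar h=c$. We have $\dot r=\eta(-r+e)$ with $\|e\|\le\|r\|/8$. The contribution to $\dot J$ at fixed $A$ is
$$2(1-A)\big\langle(1-A)r+\kappa\Phi_cu,\dot r\big\rangle\le-\eta(1-A)^2\|r\|^2\le-\eta N^2/2.$$
Also $\dot A\ge\eta t\,\sigma'(3-\|r\|^2/\delta^2)\ge0$. If $A\le\frac12$, then $N\ge\delta/2$. If $A>\frac12$, then $t>\frac12$ and $\Gamma\in(\frac14,\frac34)$, so $\sigma'\ge\frac12$ and $\dot A\ge\eta/4$. Either way, $\dot J\le-\eta\delta N/4$.

Each direction used has polynomial norm, which completes the proof. ∎

## D Proof of Theorem 4

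### D.1 From a PL Model to an Embedding

We first use the PL inequality, as in the proof of quadratic growth, to find a good parameter at bounded distance. Fix $c$, let $\ell_x(\theta)=(f_\theta(x)-c(x))^2$, and put $\kappa=1/(4\sqrt M)$. Let $\theta_c$ minimize $\max_x\ell_x(\theta)+\kappa|\theta|$ over $\Theta$. Comparison with $0$ gives $|\theta_c|\le16M^{5/2}$.

Let $I$ be the set of inputs attaining the maximum at $\theta_c$. Optimality gives $\max_{x\in I}\nabla\ell_x\cdot V\ge-\kappa$ for every $V$ of norm at most one in the tangent cone. By the minimax theorem, some distribution on $I$ has $S_c(\theta_c)\le\kappa$. Assumption 2 for this distribution gives
$$\max_x\ell_x(\theta_c)\le\tfrac1{16}+M\kappa^2=\tfrac18.$$
Thus $f_{\theta_c}$ has the sign of $c$ everywhere.

Let $c_0,-c_0\in\mathcal C$. For each $x$, the function $f_\theta(x)$ vanishes somewhere on the segment from $\theta_{c_0}$ to $\theta_{-c_0}$. Place $K=O(M^{7/2})$ points $\theta^1,\dots,\theta^K$ on this segment, including its ends, at spacing at most $1/M$. We can then partition $\mathcal X$ into sets $\mathcal X_j$ on which $|f_{\theta^j}|\le\frac12$. Discard the empty ones.

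Fix any $c\in\mathcal C$ and any distribution $D'$ on $\mathcal X_j$. On this set, $c-f_{\theta^j}=c\,a$ for a function $a$ with values in $[\frac12,\frac32]$. Let $D=D'/(Za)$, where $Z=\mathbb E_{D'}[1/a]\ge\frac23$. Under $D$,
$$L_c(\theta^j)\ge\tfrac14,\qquad\nabla L_c(\theta^j)=-\tfrac2Z\,\mathbb E_{D'}[c\,\nabla f_{\theta^j}].$$
Assumption 2 therefore gives $|\mathbb E_{D'}[c\,\nabla f_{\theta^j}]|\ge1/(7\sqrt M)$.

Since $D'$ was arbitrary, the convex hull of $\{c(x)\nabla f_{\theta^j}(x):x\in\mathcal X_j\}$ is at least this far from the origin. The unit vector $v_j$ toward its nearest point satisfies
$$c(x)\,v_j\cdot\nabla f_{\theta^j}(x)\ge\frac1{7\sqrt M}\qquad(x\in\mathcal X_j).$$
For $x\in\mathcal X_j$, let $\varphi(x)\in\mathbb R^{KP}$ equal $\nabla f_{\theta^j}(x)/M$ in block $j$ and zero elsewhere. This map does not depend on $c$. The unit vector $(v_j)_j/\sqrt K$ has margin at least $1/(7M^{3/2}\sqrt K)$, which proves part 1.

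### D.2 From an Embedding to a PL Model

Let $g(u)=u/\sqrt{1+u^2}$ and $f_\theta(x)=g(\theta\cdot\varphi(x))$. Let $\Theta$ be the ball of radius $B=9\epsilon^{-3/2}M^{5/2}$. Assumption 1 holds with size $O(M)$.

Take $V=Bv_c-\theta$, which is feasible and has norm at most $2B$. At an input $x$, put $u=c(x)\,\theta\cdot\varphi(x)$ and $u^*=Bc(x)\,v_c\cdot\varphi(x)\ge B/M$. The pointwise loss $\ell=(1-g(u))^2$ satisfies
$$-\dot\ell=2(1-g(u))(1+u^2)^{-3/2}(u^*-u).$$
This is nonnegative when $u\le u^*$. For $u>0$ we have $1-g(u)\le1/(2u^2)$, so $-\dot\ell\ge-(M/B)^4$ when $u>u^*$.

Suppose $L_c>\epsilon^2$. Since $\ell\le4$, the event $\ell\ge\epsilon^2/4$ has probability at least $\epsilon^2/6$. On this event, $-B\le u\le\epsilon^{-1/2}\le B/(2M)$, and hence $-\dot\ell\ge\epsilon/(6MB^2)$. Therefore, for every $D$,
$$-\dot L_c\ge\frac{\epsilon^3}{36MB^2}-\frac{M^4}{B^4}\ge\frac{\epsilon^3}{72MB^2}.$$
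Inequality (1) and the bound $L_c\le4$ give Assumption 2 with size $\operatorname{poly}(M,1/\epsilon)$. ∎
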